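# Narrow MLPs Inherit the Amortisation Gap of Sparse Autoencoders on Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear-nonlinear encoder of a sparse autoencoder (SAE) cannot recover superposed sparse codes exactly, and multilayer perceptron (MLP) encoders have been proposed as a remedy. We determine how much this remedy achieves when the hidden layers are small. We study $K$-sparse codes with uniform supports and Gaussian amplitudes, observed through an $M\times N$ Gaussian dictionary. Both $K$ and $N/K$ grow polynomially with $N$, and $K\log(N/K)\le M<N$. A thresholded SAE has asymptotic relative error at most $\Delta=K/M+\mathbb E[Z^2;\,Z^2\le 2K\log(N/K)/M]$, where $Z$ is standard normal. We prove a matching lower bound for MLPs of any depth with $O(\log N)$-bit weights, provided that the hidden layers have at most $NK/\operatorname{polylog}N$ weights and the last of them has width at most $N/\operatorname{polylog}N$. The same limit governs the mean correlation coefficient. When $K\log(N/K)\ll M\le K\operatorname{polylog}N$, a single hidden layer therefore closes a vanishing fraction of the gap at width $N/\operatorname{polylog}N$, whereas width $6N$ closes almost all of it.

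## 1 Introduction

Sparse autoencoders are widely used to extract features from neural activations (Bricken et al., 2023). They replace an optimisation problem for each input by one learned linear map and one nonlinearity. The accuracy lost in this replacement is called the amortisation gap.

O'Neill, Gumran and Klindt (2025) proved that the gap is non-zero. If $M<N$ and $K\ge2$, a linear-ReLU encoder fails on some $K$-sparse code, even when compressed sensing recovers every such code. They then showed experimentally that an MLP encoder can do better. The compute trade-off is most attractive when the hidden layer is narrower than the output. Their GPT-2 encoder, for example, has 8,448 hidden units for 16,896 features. Their rank argument does not cover such networks, and it gives neither the size of the gap nor its value on typical inputs.

In this paper we compute the average-case gap on Gaussian dictionaries, including its leading constant. We show that it is the same for thresholded SAEs and for a large class of MLPs. The lower bound allows any activation functions, any training procedure and full knowledge of the dictionary during training. It applies even when the output layer has far more parameters than the dictionary, so it does not follow from the total size of the network. Each row of the output layer serves only one feature, while cancelling interference requires information about all the others.

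This has a consequence for compute-optimal inference. When $M$ is within a polylogarithmic factor of $K$, a dense MLP with one hidden layer and $O(\log N)$-bit weights needs $N^2/\operatorname{polylog}N$ multiplications to improve on the SAE by any fixed percentage. One step of inference-time refinement costs $O(NM)$, and gives such an improvement once $M$ is a large enough multiple of $K\log(N/K)$.

## 2 Background and Related Work

### 2.1 Superposition and Compressed Sensing

The superposition hypothesis models an activation as $x=Ds$, where $s\in\mathbb R^N$ is sparse and $D\in\mathbb R^{M\times N}$ has more columns than rows (Elhage et al., 2022). For Gaussian $D$ and $M\ge2K$, almost surely $x$ determines every $K$-sparse $s$. For $M\ge(2+\varepsilon)K\log(N/K)$ and $N/K\to\infty$, basis pursuit recovers a given $s$ exactly with probability tending to one (Chandrasekaran et al., 2012). All of an encoder's error in this setting is therefore amortisation gap.

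### 2.2 Linear-Nonlinear Encoders

Garg, Kleinberg and Peng (2026) show that reading every $K$-sparse code by linear probes needs dimension roughly $K^2$, even with a bias and an activation. On typical codes, dimension of order $K\log N$ suffices for approximate or support recovery (Ivanitskiy et al., 2026; Vompa, 2026). These guarantees use the matched filter $D^\top x$, analysed earlier by Fletcher, Rangan and Goyal (2009) and by Reeves and Gastpar (2010). Basu Roy Chowdhury and Weiner (2026) bound the average loss of tied autoencoders with power activations. Barin-Pacela et al. (2026) find empirically that the gap persists across problem sizes.

### 2.3 Multilayer Encoders

Unrolling an iterative solver gives a multilayer encoder with hidden units for every feature (Gregor and LeCun, 2010). Bamberger, Heckel and Krahmer (2023) prove that one hidden ReLU layer with a linear output cannot recover signed sparse vectors with small worst-case relative error over all scales when $M\ll N$. They also show that two hidden layers can, without bounding the width. Hänni et al. (2024) construct layers that correct errors in Boolean features using fewer neurons than features. Adler and Shavit (2024) bound the total number of parameters needed to compute in superposition.

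These results leave open whether a narrow MLP can beat an SAE on typical codes. To our knowledge, no sharp average-case lower bound was known for such encoders.

## 3 Methods

We first fix the data, the encoders and the measures of quality, and then state the results. Logarithms are natural, and $Z$ denotes a standard normal variable.

### 3.1 Synthetic Data

The dictionary $D$ has independent $\mathcal N(0,1/M)$ entries and columns $d_1,\dots,d_N$. Independently, the code $s$ has a uniformly random support of size $K$ and independent standard normal amplitudes. The input is $x=Ds$. We let $N\to\infty$ and assume, for a fixed $\gamma>0$, that

$$N^\gamma\le K\le N^{1-\gamma},\qquad K\log(N/K)\le M<N. \tag{1}$$

The second condition is the one in the theorem of O'Neill et al. Write

$$\ell=\log N,\qquad \Lambda=\log(N/K),\qquad \sigma^2=K/M,\qquad \tau=\sigma\sqrt{2\Lambda},$$

$$\psi(t)=\mathbb E\big[Z^2\mathbf 1\{|Z|\le t\}\big],\qquad \Delta=\sigma^2+\psi(\tau).$$

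Here $\sigma^2$ is the variance of the interference in a matched filter. The level $\tau$ is the usual threshold for sparse estimation in that noise (Donoho and Johnstone, 1994), and $\psi(\tau)$ is the share of the signal below it.

### 3.2 Sparse Encoding Schemes

A **$(P,Q,R)$-encoder** has outputs

$$\hat s_i=F(\Theta,\theta_i,c,x),\qquad i=1,\dots,N.$$

The measurable function $F$ is fixed before $D$ is drawn. Its first three arguments are:

1. the **trunk** $\Theta\in\{0,1\}^P$, an arbitrary function of $D$ shared by all features;
2. the **head** $\theta_i\in\{0,1\}^Q$, an arbitrary function of $D$ for each feature;
3. the **message** $c\in\{0,1\}^R$, an arbitrary function of $(D,x)$.

We call the encoder **narrow** if

$$P=O(NK/\ell^{61}),\qquad Q=O(N/\ell^{61}),\qquad R=O(K/\ell^{61}).$$

In an MLP, the trunk holds the hidden weights and biases. Head $i$ holds row $i$ of the output layer and any parameters of its nonlinearity. The message can carry the cutoff of a TopK activation. With $O(\ell)$-bit numbers, an MLP of any depth is narrow if it has at most $NK/\ell^{62}$ hidden parameters and its last hidden layer has width at most $N/\ell^{62}$. For one hidden layer of width $H$, it suffices that $H\le NK/(M\ell^{62})$. An SAE has no trunk, and is narrow if $M\le N/\ell^{62}$.

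### 3.3 Measuring the Quality of the Encoder

The relative error is

$$\mathcal E=\frac1K\,\mathbb E_{D,s}\|\hat s-s\|^2.$$

We also use the mean correlation coefficient

$$\mathrm{MCC}(D)=\max_\pi\frac1N\sum_i\big|\operatorname{corr}(s_i,\hat s_{\pi(i)}\mid D)\big|.$$

The maximum is over permutations, and a constant output has correlation zero.

### 3.4 Theory: Provable Suboptimality of Narrow MLPs

**Theorem 3.1 (MLP Amortisation Gap).** *In the model of Section 3.1, every narrow encoder satisfies*

$$\mathcal E\ge(1-o(1))\,\Delta.$$

*If its outputs lie in a fixed set of at most $2^Q$ numbers, such as a floating-point format, then also*

$$1-\mathbb E_D\,\mathrm{MCC}^2\ge(1-o(1))\,\Delta.$$

The proof is in Appendix A. It treats the two terms of $\Delta$ separately. For $\sigma^2$, we show that the parameters available to a group of features say little about the interference those features receive.

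The term $\psi(\tau)$ needs a different argument, because it depends on false alarms that occur with probability about $K/N$ per feature. We perturb the amplitudes of active features so that they imitate a set of weak inactive ones. A narrow encoder cannot tell the imitations from real features. A change of measure then transfers this failure to ordinary data.

**Theorem 3.2 (Tightness).** *In the same model, the following encoders exist, with $O(\ell)$-bit weights and outputs. The constant $C$ depends only on $\gamma$.*

*(a) An SAE with a two-sided threshold nonlinearity, for which $\mathcal E$ and $1-\mathbb E_D\mathrm{MCC}^2$ are at most $(1+o(1))\Delta$.*

*(b) An MLP with one hidden ReLU layer of width at most $6N$ and thresholded outputs, for which $\mathcal E\le C(K\Lambda/M)\Delta$.*

*(c) If $M\ge CK\Lambda$, a $(P,Q,0)$-encoder with $P=O(NK\ell^2)$, $Q=O(\ell)$ and $\mathcal E=O(N^{-2})$.*

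These constructions use standard algorithms and are verified in Appendix B. Part (a) shows that the constant in Theorem 3.1 is exact when $M\le N/\ell^{62}$. Part (c) shows that the allowance for the trunk is optimal up to logarithmic factors when $M\ge CK\Lambda$.

For example, take $M=\lceil3K\log(N/K)\rceil$. Basis pursuit is exact with probability tending to one. The least error of a narrow encoder tends to $\psi(\sqrt{2/3})\approx0.119$, and an SAE attains it.

**Corollary 3.3 (Cost of One Hidden Layer).** *Assume also that $M\le K\ell^{O(1)}$, and fix $\varepsilon>0$. An MLP with one hidden layer, $O(\ell)$-bit weights and $\mathcal E\le(1-\varepsilon)\Delta$ has width at least $N/\ell^{O(1)}$. Evaluating its output layer densely takes at least $N^2/\ell^{O(1)}$ multiplications. If $M/(K\Lambda)\to\infty$, width $6N$ achieves $\mathcal E=o(\Delta)$, and so does an encoder using $O(NM)$ operations.*

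*Proof.* Theorem 3.1 forces $H>NK/(M\ell^{62})$ for large $N$. The last sentence follows from Theorem 3.2(b), whose encoder can also be evaluated with three products by $D$ or $D^\top$. ∎

## 4 Discussion

On Gaussian dictionaries, the amortisation gap extends well beyond linear-nonlinear encoders. Extra nonlinear computation gives no first-order benefit while the encoder remains narrow. Iterative inference avoids the bound by reusing the entire dictionary in the computation of every output.

The result also suggests a control for experiments. A narrow MLP may beat a ReLU SAE because the latter shrinks amplitudes or cannot represent their signs. The relevant baseline for interference cancellation is an SAE with a well-chosen threshold nonlinearity.

**Limitations.** Theorem 3.1 is asymptotic, and we have not optimised the exponent 61. It gives no numerical prediction for the experiments of O'Neill et al., whose hidden layers are a sizeable fraction of $N$ or larger. The proof uses a random dictionary, uniform supports and Gaussian amplitudes. A structured dictionary may have a short description that fits in a small trunk. With two or more dense hidden layers, the trunk allowance runs out near width $\sqrt{NK}$, and we do not determine the width needed in that case.

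## A Amortisation Gap Proof

We write $D_T$ for the columns indexed by $T$, $\Pi_U$ for orthogonal projection onto $U$, and $\mathrm I$ for mutual information. Matrix norms are operator norms. Constants may depend on $\gamma$ and on the fixed parameter $\eta$ introduced below.

We use the following bound (Davidson and Szarek, 2001).

> **(G)** Let $n_1\ge n_2$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+u$ of $\sqrt{n_1}$.

By (1), $\gamma\ell\le\Lambda\le\ell$ and $\tau\le\sqrt2$. The formula $\psi(t)=t^3(2\pi)^{-1/2}\int_{-1}^1u^2e^{-t^2u^2/2}\,du$ gives

$$\tau^3/11\le\psi(\tau)\le\tau^3,\qquad \psi(\lambda t)\le\lambda^3\psi(t)\quad(\lambda\ge1). \tag{2}$$

### A.1 Interference on Active Features

This part is non-asymptotic and does not need (1).

**Proposition A.1.** *Let $K<N$ and $1\le m\le K-3$, and let $i_1$ be a uniformly random active feature. Every $(P,Q,R)$-encoder satisfies*

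$$\mathrm I(s_{i_1};\hat s_{i_1})\le\frac12\log\Big(1+\frac{M}{K-m-2}\Big)+\Big(\frac{P/m+Q}{N-K}+\frac Rm\Big)\log2.$$

*Proof.* Choose distinct active features $J=(i_1,\dots,i_m)$ uniformly. Let $a=s_J$, let $s'$ be the rest of the code, and put $k=K-m$. Set $W=(J,D_J,s')$ and $\vartheta=(\Theta,\theta_{i_1},\dots,\theta_{i_m})$.

The vector $a$ has independent entries and is independent of $(W,\vartheta)$. The outputs $\hat s_J$ are a function of $(\vartheta,c,x)$. Data processing and the chain rule give

$$\begin{aligned}
m\,\mathrm I(s_{i_1};\hat s_{i_1})&\le \mathrm I(a;\hat s_J)\le \mathrm I(a;x\mid W,\vartheta)+R\log2\\
&\le \mathrm I(a;x\mid W)+\mathrm I(\vartheta;Ds'\mid W)+R\log 2 .
\end{aligned}$$

The last step expands $\mathrm I(a,\vartheta;x\mid W)$ and uses $x=D_Ja+Ds'$.

Given $W$, the vector $Ds'$ is Gaussian with covariance $(\|s'\|^2/M)\mathrm{Id}$. Since $\mathbb E\|s'\|^{-2}=1/(k-2)$ and $\log\det$ is concave,

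$$\mathrm I(a;x\mid W)=\frac12\mathbb E\log\det\Big(\mathrm{Id}+\frac{MD_J^\top D_J}{\|s'\|^2}\Big)\le\frac m2\log\Big(1+\frac M{k-2}\Big).$$

For the other term, choose $\lfloor(N-m)/k\rfloor$ disjoint $k$-subsets of $J^c$ uniformly. In each coordinate subspace choose a Haar orthonormal basis, and multiply each basis vector by an independent $\chi_k$ variable. This gives more than $N-K$ orthogonal vectors $t_j$, each distributed as $s'$ given $J$.

Conditionally on $J$, $D_J$ and these vectors, the images $Dt_j$ are independent. Their conditional mutual informations with $\vartheta$ therefore sum to at most the entropy of $\vartheta$, which is at most $(P+mQ)\log2$. Each summand equals $\mathrm I(\vartheta;Ds'\mid W)$, because the vectors were drawn independently of $D$. Hence this term is at most $(P+mQ)\log2/(N-K)$. ∎

### A.2 Weak Features

Fix $\eta\in(0,1)$. Define the sets of weak features and of firing features by

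$$\mathcal W=\{i:0<|s_i|\le(1-\eta)\tau\},\qquad \Phi=\{i:|\hat s_i|>\eta\tau\}.$$

**Proposition A.2.** *Assume (1) and $\sigma^2\ge\ell^{-4}$. For every narrow encoder, the event*

$$\mathcal B=\big\{|\Phi|\le K\ell^4\ \text{ and }\ |\Phi\cap\mathcal W|\ge\eta|\mathcal W|\big\}$$

*has probability $o(1)$.*

> **Approach:** Construct an experiment in which real weak features must be separated from imitations. Show that a narrow encoder almost never succeeds (Lemma A.3), and that it would succeed too often if $\mathcal B$ were likely (Lemma A.4).

Put

$$m=\lfloor K/\ell^{16}\rfloor,\qquad r=\lfloor m/\ell^6\rfloor,\qquad n=\Big\lfloor\frac{rN}{16K^2}\Big\rfloor,\qquad k=K-m.$$

All four tend to infinity, and $nrm\asymp NK/\ell^{60}$. Narrowness gives

$$P+2mQ=o(nrm),\qquad R=o(r). \tag{3}$$

Let $p=\mathbb P(|Z|\le(1-\eta)\tau)$, so that $p=\Omega(\ell^{-3/2})$. Let $\mu$ be the law of $Z$ conditioned on that event. In both lemmas the message $c$ is held at an arbitrary fixed value.

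**The experiment.** Independently of $D$, draw:

- a uniform set $J$ of $2m$ features, split uniformly into halves $J_1$ and $J_0$;
- a uniform $k$-subset $S$ of $J^c$;
- a vector $a\in\mathbb R^J$ with independent entries of law $\mu$, and a standard Gaussian vector $g\in\mathbb R^S$.

Let $V$ be the column span of $D_J$. Write $A=\Pi_VD_{J^c}$ and $G=\Pi_{V^\perp}D_{J^c}$, and regard $\Sigma=A_SA_S^\top$ as an operator on $V$. Call $S$ *regular* if $\|D_J\|\le2$ and $\Sigma\succeq(\sigma^2/4)\mathrm{Id}$. For regular $S$, put

$$z=D_{J_0}a_{J_0},\qquad v=A_S^\top\Sigma^{-1}z,\qquad t=g+v .$$

Use the code with amplitudes $a_{J_1}$ on $J_1$ and $t$ on $S$. The features in $J_0$ are inactive. However, $A_Sv=z$, so the input is

$$y+Gt,\qquad\text{where}\quad y=D_Ja+A_Sg\in V. \tag{4}$$

The component $y$ does not depend on the split of $J$. We say that the encoder *succeeds* if $S$ is regular and its firing set on this input satisfies

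$$\Phi\cap J_0=\varnothing,\qquad |\Phi\cap J_1|\ge\eta m/2. \tag{5}$$

**Lemma A.3.** *The probability of success is $O(e^{-r})$.*

*Proof.* Condition on $J$, $D_J$ and $A$. The columns of $G$ remain independent Gaussian vectors in $V^\perp$ with covariance $\mathrm{Id}/M$. Let $\mathcal G$ be the event that $\|G_T\|\le4$ whenever $|T|\le K$. Applying (G) with $u^2=2K(\Lambda+2)$ to at most $e^{K(\Lambda+1)}$ sets gives $\mathbb P(\mathcal G^c)\le2e^{-K}$.

Success involves only the trunk and the heads in $J$. In Steps 1–3, replace these by a fixed string $\vartheta$ of $P+2mQ$ bits. Write $\omega=(J_1,a,g)$. For regular $S$, let $E_{S,\omega}$ be the set of $w\in V^\perp$ such that (5) holds on input $y+w$. This set does not depend on $G$. Let $\nu=\mathcal N(0,\sigma^2\mathrm{Id})$ on $V^\perp$.

*Step 1: typical trials.* Fix a regular $S$ and a subspace $U\subseteq\mathbb R^S$ of dimension at most $2r$. Call $\omega$ *$U$-typical* if

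$$\nu(E_{S,\omega})\le2^{-\eta m/4},\qquad \|\Pi_Ut\|^2\le264\,\ell r,\qquad \big|\|t\|^2-K\big|\le C(\sqrt{Kr}+m\ell). \tag{6}$$

We show that each condition fails with probability at most $e^{-r}$.

For the first, fix $a$, $g$ and $w$. By (4), the firing set within $J$ on input $y+w$ is the same for every split. If (5) holds, this set has size at least $\eta m/2$ and lies in $J_1$. That has probability at most $2^{-\eta m/2}$. Thus $\mathbb E_\omega\nu(E_{S,\omega})\le2^{-\eta m/2}$. Markov's inequality suffices because $r=o(m)$.

For the second, condition on the split. Regularity gives $v=La_{J_0}$ with $\|L\|\le4/\sigma$. The entries of $a$ are independent, centred and bounded by $\tau$. Since $1+16\tau^2/\sigma^2\le33\ell$, Hoeffding's lemma gives

$$\mathbb E e^{\langle u,t\rangle}\le e^{33\ell\|u\|^2/2}\qquad\text{for all }u.$$

Take $u=\xi/\sqrt{66\ell}$ and average over a standard Gaussian $\xi$ in $U$. This yields $\mathbb E\exp(\|\Pi_Ut\|^2/(132\ell))\le2^{r}$, and Markov's inequality applies.

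For the third, $\|v\|^2\le32m\ell$ and $v$ is independent of $g$. Outside an event of probability $e^{-r}$, Gaussian concentration gives $\|g\|^2=k+O(\sqrt{Kr})$ and $\langle g,v\rangle=O(\|v\|\sqrt r)$.

Hence $\omega$ is $U$-typical except with probability at most $q:=3e^{-r}$.

*Step 2: one trial.* Let $\omega$ be $U$-typical. Put $\rho=\|t-\Pi_Ut\|^2/K$, and let $\beta\in V^\perp$ satisfy $\|\beta\|\le4\|\Pi_Ut\|$. The density of $\mathcal N(\beta,\rho\sigma^2\mathrm{Id})$ with respect to $\nu$ has second moment

$$\big(1-(\rho-1)^2\big)^{-(M-2m)/2}\exp\Big(\frac{\|\beta\|^2}{\sigma^2(2-\rho)}\Big).$$

Since $M\le K\ell^4$, (6) gives

$$M(\rho-1)^2=O(\ell^4r+\ell^6m^2/K)=o(m),\qquad \|\beta\|^2/\sigma^2=O(\ell^5r)=o(m).$$

By Cauchy–Schwarz, for large $N$,

$$\mathcal N(\beta,\rho\sigma^2\mathrm{Id})(E_{S,\omega})\le2^{-\eta m/8}e^{o(m)}\le e^{-\eta m/20}. \tag{7}$$

*Step 3: many trials.* Let $f_\vartheta(G)$ be the probability of success over $(S,\omega)$ given $G$. Draw independent supports $S_1,\dots,S_n$, and for each $S_i$ draw independent trials $\omega_{i1},\dots,\omega_{ir}$. Let $t_{ij}$ be the resulting vectors, and put

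$$O_i=S_i\cap(S_1\cup\dots\cup S_{i-1}),\qquad U_{ij}=\mathbb R^{O_i}+\operatorname{span}(t_{i1},\dots,t_{i,j-1}).$$

Call the sample *admissible* if every $S_i$ is regular, every $|O_i|\le r$, and every $\omega_{ij}$ is $U_{ij}$-typical. Admissibility does not depend on $G$. Given the earlier supports,

$$\mathbb P(|O_i|>r)\le\binom kr\Big(\frac{nK}{N-2m}\Big)^r\le\Big(\frac{2enK^2}{rN}\Big)^r\le e^{-r}\le q.$$

First fix $G$ with $f_\vartheta(G)\ge4q$. At least a $2q$ fraction of supports have conditional success probability at least $2q$, and these supports are regular. So each $S_i$ is such a support and has $|O_i|\le r$ with conditional probability at least $q$. By Step 1, each of its trials is then both typical and successful with conditional probability at least $q$. Therefore

$$\mathbb P(\text{admissible and all trials succeed}\mid G)\ge q^{n+nr}\ge e^{-2nr^2}. \tag{8}$$

Now fix an admissible sample and let $G$ be random. In lexicographic order, the spaces

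$$L_{ij}=\mathbb R^{S_1\cup\dots\cup S_{i-1}}+U_{ij}$$

increase, and $L_{ij}$ contains all earlier trial vectors. The vector $t_{ij}-\Pi_{U_{ij}}t_{ij}$ is supported on $S_i\setminus O_i$ and is orthogonal to $L_{ij}$.

Given the restriction of $G$ to $L_{ij}$, the earlier outcomes are thus determined. Moreover, $Gt_{ij}$ has the Gaussian law of Step 2, with mean $\beta=G\Pi_{U_{ij}}t_{ij}$. By (7), the conditional probability that $\|\beta\|\le4\|\Pi_{U_{ij}}t_{ij}\|$ and the trial succeeds is at most $e^{-\eta m/20}$. On $\mathcal G$ all these norm bounds hold. Hence

$$\mathbb P(\mathcal G\text{ and all trials succeed}\mid\text{sample})\le e^{-\eta nrm/20}. \tag{9}$$

Comparing (8) and (9) by Fubini's theorem, and using $r=o(m)$, gives

$$\mathbb P\big(\mathcal G,\ f_\vartheta(G)\ge4q\big)\le e^{2nr^2-\eta nrm/20}\le e^{-\eta nrm/40}.$$

*Step 4: all parameters.* Take a union bound over the $2^{P+2mQ}$ strings $\vartheta$. The encoder's actual string depends on $(D,J)$ but not on $(S,\omega)$. By (3), its success probability is at most

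$$4q+2e^{-K}+2^{P+2mQ}e^{-\eta nrm/40}=O(e^{-r}).\qquad∎$$

**Lemma A.4.** *There is an event $\mathcal T$ for the original pair $(D,s)$, not depending on the encoder or the message, such that $\mathbb P(\mathcal T)\to1$ and*

$$\mathbb P(\text{success})\ge e^{-o(r)}\,\mathbb P(\mathcal B\cap\mathcal T).$$

*Proof.* Define

$$w(u)=\mathbf 1\{|u|\le(1-\eta/2)\tau\}\int e^{(au-a^2/2)/\sigma^2}\,d\mu(a).$$

Since $au-a^2/2\le u^2/2$, we have $w\le w_*:=(N/K)^{1-\eta/2}$. Put $\varepsilon=C\sqrt{m\ell/K}$. Let $\mathcal T$ be the event that the following three conditions hold.

1. $|\mathcal W|\ge(1-\ell^{-7})pK$.
2. For all $m$-sets $J_1$ of active features and $J_0$ of inactive features, with $J=J_1\cup J_0$ and $S=\operatorname{supp}(s)\setminus J_1$,
$$\|D_J^\top D_J-\mathrm{Id}\|\le\varepsilon,\qquad\|\Sigma/\sigma^2-\mathrm{Id}\|\le\varepsilon,\qquad\|A_Ss_S\|^2\le C\sigma^2m\ell.$$
3. $\sum_{j\notin\operatorname{supp}(s)}w(\langle d_j,x\rangle)\ge(1-\ell^{-7})(N-K)$.

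*The event $\mathcal T$ is likely.* Condition 1 follows from binomial concentration. For condition 2, fix $s$ with $\|s\|^2\le2K$. Given $D_J$, the matrix $A_S$ is a $2m\times k$ matrix of independent $\mathcal N(0,1/M)$ entries in an orthonormal basis of $V$. By (G), for large $C$ each choice of $(J_1,J_0)$ fails with probability $O(e^{-3m\ell})$. There are at most $e^{2m\ell}$ choices.

For condition 3, fix $s$ and the active columns. With probability tending to one, $\|x\|^2=K(1+O(K^{-1/3}))$. The variables $\langle d_j,x\rangle$ for inactive $j$ are independent with law $\mathcal N(0,\|x\|^2/M)$. On $[-\tau,\tau]$, their density is within a factor $1+O(\ell K^{-1/3})$ of the density of $\sigma Z$. With $a\sim\mu$,

$$\mathbb E\,w(\sigma Z)=\mathbb P\big(|a+\sigma Z|\le(1-\eta/2)\tau\big)\ge1-2e^{-\eta^2\Lambda/4}.$$

The average of the $N-K$ weights thus has mean at least $1-N^{-\Omega(1)}$ and variance $O(w_*/N)=O(1/K)$. Chebyshev's inequality gives condition 3.

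*Change of measure.* In the experiment, $a_{J_1}$ has density $p^{-m}$ on its support with respect to standard Gaussian measure. Given all the variables other than $g$, the vector $t$ has density $e^{\langle v,t\rangle-\|v\|^2/2}$ with respect to standard Gaussian measure. Hence

$$\mathbb P(\text{success})=p^{-m}\,\mathbb E\Big[\mathbf 1\{J_1\subseteq\mathcal W,\ S\text{ regular},\ (5)\}\;e^{\langle v,s_S\rangle-\|v\|^2/2}\Big]. \tag{10}$$

On the right, $(D,s)$ has its original law and $\Phi$ is evaluated at $x=Ds$. The sets $J_1$ and $J_0$ are independent uniform $m$-subsets of the active and inactive features. Also $S=\operatorname{supp}(s)\setminus J_1$ and $a_{J_0}\sim\mu^{\otimes m}$.

Fix $(D,s)\in\mathcal B\cap\mathcal T$ and $J_1\subseteq\mathcal W$. Condition 2 makes $S$ regular. The vectors $a_{J_0}$, $s_{J_1}$, $z$ and $A_Ss_S$ all have squared norm $O(\sigma^2m\ell)$. Using $A_Ss_S=\Pi_Vx-D_{J_1}s_{J_1}$ and condition 2, we get

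$$\begin{aligned}
\langle v,s_S\rangle-\tfrac12\|v\|^2&=\langle z,\Sigma^{-1}A_Ss_S\rangle-\tfrac12\langle z,\Sigma^{-1}z\rangle\\
&=\sum_{j\in J_0}\frac{a_j\langle d_j,x\rangle-a_j^2/2}{\sigma^2}+O(\varepsilon m\ell).
\end{aligned}$$

The error is $O(m\ell^{-13/2})=o(r)$. Averaging the exponential over $a_{J_0}$ therefore gives at least $e^{-o(r)}\prod_{j\in J_0}w(\langle d_j,x\rangle)$.

Next average over $J_0$, choosing its elements one at a time. Avoiding $\Phi$ and the earlier choices removes total weight at most $(K\ell^4+m)w_*=o(N\ell^{-7})$. By condition 3,

$$\mathbb E_{J_0}\Big[\mathbf 1\{\Phi\cap J_0=\varnothing\}\prod_{j\in J_0}w(\langle d_j,x\rangle)\Big]\ge(1-2\ell^{-7})^m=e^{-o(r)}.$$

Finally average over $J_1$. Condition 1 gives

$$\mathbb P(J_1\subseteq\mathcal W)\ge\Big(\frac{|\mathcal W|-m}{K}\Big)^m\ge p^m(1-2\ell^{-7})^m=p^me^{-o(r)}.$$

Given $J_1\subseteq\mathcal W$, the fraction $|\Phi\cap J_1|/m$ lies in $[0,1]$ and has mean at least $\eta$. It is therefore at least $\eta/2$ with probability at least $\eta/2$. Substituting these bounds into (10) proves the lemma. ∎

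*Proof of Proposition A.2.* For each fixed message, the lemmas give $\mathbb P(\mathcal B\cap\mathcal T)\le e^{-r+o(r)}$, uniformly in the message. For the actual encoder, a union bound and (3) give

$$\mathbb P(\mathcal B)\le\mathbb P(\mathcal T^c)+2^Re^{-r+o(r)}=o(1).\qquad∎$$

### A.3 Proof of Theorem 3.1

We may assume $\mathcal E\le\Delta\le2$. Let $\mathcal E_{\rm weak}$ and $\mathcal E_{\rm strong}$ be the contributions to $\mathcal E$ from coordinates with $0<|s_i|\le\tau$ and with $|s_i|>\tau$.

*Weak features, when $\sigma^2\ge\ell^{-4}$.* Each inactive firing feature costs at least $(\eta\tau)^2$, so

$$\mathbb E|\Phi|\le K+2K/(\eta\tau)^2=O(K\ell^3).$$

By Markov's inequality and Proposition A.2, $|\Phi\cap\mathcal W|<\eta|\mathcal W|$ with probability $1-o(1)$. For $i\in\mathcal W\setminus\Phi$ we have $(s_i-\hat s_i)^2\ge s_i^2-2\eta\tau^2$. Thus, with probability $1-o(1)$,

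$$\sum_{i\in\mathcal W}(s_i-\hat s_i)^2\ge\sum_{i\in\mathcal W}s_i^2-3\eta\tau^2|\mathcal W|.$$

By Chebyshev's inequality, with probability $1-o(1)$ the sum on the right is $(1+o(1))K\psi((1-\eta)\tau)$ and $|\mathcal W|\le K\tau$. Now (2) gives $\mathcal E_{\rm weak}\ge(1-36\eta-o(1))\psi(\tau)$. Since $\eta$ is arbitrary,

$$\mathcal E_{\rm weak}\ge(1-o(1))\psi(\tau). \tag{11}$$

*Strong features, when $\sigma^2\le\ell^{-2}$.* Proposition A.1 with $m=\lfloor K/\ell\rfloor$ gives

$$\mathrm I(s_{i_1};\hat s_{i_1})\le\log(1/\sigma)+o(1).$$

The event $\mathcal S=\{|s_{i_1}|>\tau\}$ is determined by $s_{i_1}$ and has probability at least $1-\tau$. Conditioning on it multiplies the mutual information by at most $1/(1-\tau)$. In this range $\tau\log(1/\sigma)\to0$, so the conditional mutual information is also at most $\log(1/\sigma)+o(1)$.

Given $\mathcal S$, the differential entropy of $s_{i_1}$ is $\frac12\log(2\pi e)+o(1)$. Gaussians maximise entropy for a given second moment, so any pair $(X,Y)$ satisfies $\mathbb E(X-Y)^2\ge e^{2h(X)-2\mathrm I(X;Y)}/(2\pi e)$. Applying this conditionally on $\mathcal S$ gives

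$$\mathcal E_{\rm strong}\ge(1-o(1))\sigma^2. \tag{12}$$

*Combining the bounds.* If $\ell^{-4}\le\sigma^2\le\ell^{-2}$, add (11) and (12). Otherwise use $\psi(\tau)/\sigma^2\asymp\sigma\ell^{3/2}$, which follows from (2). For $\sigma^2>\ell^{-2}$ this ratio tends to infinity, and (11) suffices. For $\sigma^2<\ell^{-4}$ it tends to zero, and (12) suffices. Hence $\mathcal E\ge(1-o(1))\Delta$.

*Mean correlation.* Given $D$, reorder the heads by the optimal matching. Replace each output by the best affine predictor of $s_i$ from that output. Its mean squared error is $(K/N)(1-\operatorname{corr}_i^2)$. Clip it to $[-N,N]$ and round it to a multiple of $N^{-3}$. By Jensen's inequality, the resulting encoder has

$$\mathcal E\le1-\mathbb E_D\mathrm{MCC}^2+O(N^{-2}).$$

On the fixed set of at most $2^Q$ output values, a clipped and rounded affine map is determined by the position of its slope and intercept relative to $O(2^QN^4)$ lines in the plane. There are thus $O(4^QN^8)$ such maps. Recording one adds $O(Q+\ell)$ bits to each head, so the new encoder is narrow. The error bound applies to it, and $N^{-2}=o(\Delta)$. ∎

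**Notes.** Proposition A.1 uses standard rate-distortion and subadditivity arguments. Step 3 of Lemma A.3 bounds a tail probability by the probability that many sampled trials all succeed, a device found in Impagliazzo and Kabanets (2010). Equation (10) is the usual Gaussian change of measure.

## B Matching Constructions

For $0<\lambda<\lambda'$, let $\phi_{\lambda,\lambda'}$ be the odd continuous function that is zero on $[0,\lambda]$, is the identity on $[\lambda',\infty)$, and is affine between them. It is a linear combination of four ReLUs. Its value at $u$ lies between $0$ and $u$, so

$$(\phi_{\lambda,\lambda'}(u)-a)^2\le(u-a)^2+a^2\mathbf 1\{|u|\le\lambda'\}. \tag{13}$$

We describe the networks with real weights. Their weights and inputs have polynomially bounded moments, and their activations have Lipschitz constants at most $N$. Clipping weights and outputs at a large power of $N$ and rounding them to $O(\ell)$ bits therefore changes the output by $O(N^{-10})$ in $L^2$. This does not affect the bounds.

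### B.1 Proof of Theorem 3.2(a)

Put

$$u_i=\langle d_i,x\rangle/\|d_i\|^2,\qquad \hat s_i=\phi_{\lambda,\lambda'}(u_i),\qquad\lambda=(1+\Lambda^{-1/2})\tau,\qquad\lambda'=(1+2\Lambda^{-1/2})\tau.$$

Given $D$ and the support $S$, we have $u_i=s_i+\sigma_iZ_i$. Here $Z_i$ is standard normal and independent of $s_i$, and

$$\sigma_i^2=\sum_{j\in S\setminus\{i\}}\langle d_i,d_j\rangle^2/\|d_i\|^4.$$

This is a ratio of $\chi^2$ variables with $|S\setminus\{i\}|$ and $M$ degrees of freedom. So the event $\mathcal A$ that $|\sigma_i^2/\sigma^2-1|\le K^{-1/3}$ for all $i$ fails with probability $N^{-\omega(1)}$.

Fix $(D,S)\in\mathcal A$. For inactive $i$, we have $\lambda^2/\sigma_i^2\ge2(\Lambda+\sqrt\Lambda)$ for large $N$. The mean squared error is then

$$O\big(\sigma^2\sqrt\Lambda\,e^{-\Lambda-\sqrt\Lambda}\big)=o(\sigma^2K/N).$$

For active $i$, (13) and (2) bound it by

$$\sigma_i^2+\mathbb E\,\psi(\lambda'+\sigma_i|Z|)\le\sigma_i^2+\psi(\tau)\,\mathbb E\Big(1+\frac{2+|Z|}{\sqrt\Lambda}\Big)^3=(1+o(1))\Delta.$$

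Consequently, for every $D$ and every $i$,

$$\frac NK\,\mathbb E_s(\hat s_i-s_i)^2\le(1+o(1))\Delta+\xi(D),\qquad \xi(D)=\frac NK\,\mathbb E_s\big[\|\hat s-s\|^2\mathbf 1_{\mathcal A^c}\big].$$

By Cauchy–Schwarz, $\mathbb E\,\xi=N^{-\omega(1)}$, which proves the bound on $\mathcal E$. The left side is also at least $1-\operatorname{corr}(s_i,\hat s_i\mid D)^2$. Since the right side does not depend on $i$, the bound on the MCC follows. ∎

### B.2 Proof of Theorem 3.2(b)

We take two steps of iterative thresholding (Blumensath and Davies, 2009). With $\lambda=C_1\sigma\sqrt\ell$, put

$$u=D^\top x,\qquad s^{(1)}=\phi_{\lambda,2\lambda}(u),\qquad\zeta=s^{(1)}+D^\top(x-Ds^{(1)}).$$

A hidden layer of $4N+2M\le6N$ ReLUs supplies $s^{(1)}$ and $x$, and $\zeta$ is linear in them.

Let $S$ be the support. For any fixed exponent $B$, we can choose $C_1$ so that the following hold with probability $1-O(N^{-B})$.

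- No inactive coordinate has $|u_i|>\lambda$, by the Gaussian tail bound.
- $\|(u-s)_S\|^2\le\|D_S^\top D_S-\mathrm{Id}\|^2\|s\|^2=O(K\sigma^2)$, by (G).
- $\sum_is_i^2\mathbf 1\{|s_i|\le4\lambda\}=O(K\Delta)$, by Bernstein's inequality and (2).
- $\|D_T^\top D_T-\mathrm{Id}\|=O(\tau)$ for all $|T|\le2K$, by (G) and a union bound.

Work on this event. By (13),

$$(s_i-s_i^{(1)})^2\le5(u_i-s_i)^2+s_i^2\mathbf 1\{|s_i|\le4\lambda\}.$$

So $e=s-s^{(1)}$ is supported on $S$ and $\|e\|^2=O(K\Delta)$. Since $\zeta-s=(D^\top D-\mathrm{Id})e$, every set $T$ of size at most $K$ satisfies

$$\|(\zeta-s)_{S\cup T}\|\le\lambda_2\sqrt K,\qquad\text{where }\lambda_2=C_2\tau\sqrt\Delta.$$

In particular, fewer than $K$ inactive coordinates have $|\zeta_i|>\lambda_2$. Let $T$ be the set of these, and output $\hat s=\phi_{\lambda_2,2\lambda_2}(\zeta)$. Outside $S\cup T$ the output is exact, and inside it thresholding moves each coordinate by at most $2\lambda_2$. Hence $\|\hat s-s\|\le4\lambda_2\sqrt K$.

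For large $B$, the exceptional event contributes $O(N^{-2})$ by Cauchy–Schwarz. Thus $\mathcal E=O(\tau^2\Delta)=O((K\Lambda/M)\Delta)$. ∎

### B.3 Proof of Theorem 3.2(c)

Keep the first $M'=O(K\Lambda)$ rows of $D$ and the corresponding entries of $x$, rescaled by $\sqrt{M/M'}$. Store these rows in the trunk with $O(\ell)$ bits per entry. Each head stores its own index.

For suitable constants, (G) shows that two properties hold except with probability $N^{-\omega(1)}$. The stored matrix $D'$ has restricted isometry constant $\delta_{2K}\le1/4$, and the retained input $x'$ satisfies $\|x'-D's\|\le N^{-2}$.

Candès (2008) proves that if $\delta_{2K}<\sqrt2-1$, $s$ is $K$-sparse and $\|x'-D's\|\le\epsilon$, then minimising $\|\hat s\|_1$ subject to $\|x'-D'\hat s\|\le\epsilon$ gives $\|\hat s-s\|\le C(\delta_{2K})\,\epsilon$. Use this decoder with $\epsilon=N^{-2}$, return zero if the constraint is infeasible, and clip the outputs to $[-N,N]$. Then $\mathcal E=O(N^{-2})$. ∎
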